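# Learning Bounded-Weight Recurrent Random Neural Networks in Polynomial Time from Random Inputs and One Output Neuron

Claude

*Autonomous unpublished manuscript*

**We give an algorithm that learns every $n$-neuron random neural network whose firing rates and total incoming weights are at most 1, whatever the feedback between its neurons. In each example all neurons receive recorded external rates, drawn from a known distribution with strong inhibition and a random overall intensity. The label is one bit, the state of a single neuron. With $(nR/\varepsilon)^{O(R)}$ examples and operations, the algorithm returns a network whose output is within $\varepsilon$ of the unknown one at every input with inhibitory rates at least $1/R$. This is polynomial for fixed $R$, and no genericity or conditioning assumption is needed. We also prove that the exponent must grow linearly with $R$ for every nonadaptive choice of training inputs.**

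## 1 Introduction

Two things should be known about a learning algorithm: whether it finds the desired input–output function, and how many examples and operations it needs. For networks with hidden neurons and feedback, they are seldom known.

Gelenbe (1993) carried recurrent backpropagation (Almeida 1987; Pineda 1987) over to the random neural network, a spiking model with a product-form stationary law (Gelenbe 1989). He distinguished the cost of one weight update from the cost of learning a family of functions, and analyzed the first. Later algorithms use quasi-Newton steps (Likas and Stafylopatis 2000) or nonnegative least squares (Timotheou 2008); see Basterrech and Rubino (2016) for a survey. To our knowledge, none has a polynomial bound on the second cost when there are hidden neurons.

For other models, polynomial-time guarantees rest on special structure or additional information. They cover one hidden layer with positive output weights and gaussian inputs (Diakonikolas *et al.* 2026; Zheng 2026), deep hierarchies labeled at every level (Daniely 2026), well-conditioned input-convex polynomial networks of fixed depth with exact queries (Tang *et al.* 2026), and polynomial recurrent networks under rank conditions (Sedghi and Anandkumar 2016). Angluin *et al.* (2006) learn classes of acyclic circuits from one output wire by adaptively setting the hidden wires.

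In this paper we bound the second cost from both sides for the recurrent random network. As in Gelenbe (1993), an input is a pair of external rates for each neuron. Only one neuron is observed, and only for one bit per example. We show that a fixed distribution of random inputs suffices to learn every network with bounded total weights. The result is a network of the same size, accurate on all inputs whose inhibitory rates are bounded below, including those far from the training data. The cost is polynomial, with an exponent proportional to the ratio $R$ of the weight bound to the inhibition bound (Theorem 1). No other training distribution improves the order of this exponent (Theorem 2). The class contains an encoding of all boolean formulas, so learning it under an arbitrary distribution is cryptographically hard.

The main obstacle is that excitatory and inhibitory paths can cancel and hide parts of the network. Two properties of the random network overcome it. First, if all excitatory inputs are multiplied by a *negative* number, inhibition becomes excitation, and the output becomes a power series with nonnegative coefficients. Negative rates cannot be applied, but their effect can be estimated by reweighting ordinary examples. Second, the activity of a hidden neuron is, up to sign, the ratio of the output's sensitivities to that neuron's two inputs. This reduces the recovery of the weights to a matrix inversion.

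Several of the tools have precedents. The search in Section 3.2 follows Agrawal and Srikant (1994) and the greedy feature construction of Kalai *et al.* (2009). Positivity has been used to exclude cancellation by Kocaoglu *et al.* (2014) and Bresler *et al.* (2019). Arpe and Mossel (2010) learn juntas from examples with several biases, and Moitra and Saks (2013) extrapolate with signed estimators. Sensitivities to the external rates appear in Basterrech and Rubino (2016), where they serve for gradient descent.

## 2 The Random Network Model

Each of $n$ neurons holds a nonnegative integer potential. While its potential is positive, neuron $i$ fires at rate $r(i)$ and loses one unit per spike. It then sends positive spikes to $j$ at rate $w^+(i,j)\ge0$ and negative spikes at rate $w^-(i,j)\ge0$. Any remaining spikes leave the network. A positive spike raises the potential of its target by one, and a negative spike lowers it by one unless it is zero. There are no self-connections. The input $x=(\Lambda,\lambda)$ lists the rates of external Poisson streams of positive and negative spikes.

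Write $w=w^++w^-$. Let $\mathcal N_n$ be the set of networks with

$$\sum_j w(i,j)\le r(i)\le1,\qquad \sum_j w(j,i)\le1\qquad\text{for all } i. \tag{2.1}$$

This is a polytope in the parameters. The signal flow equations are

$$q_i=\min\left\{1,\ \frac{\Lambda(i)+\sum_j q_jw^+(j,i)}{r(i)+\lambda(i)+\sum_j q_jw^-(j,i)}\right\}. \tag{2.2}$$

The minimum expresses the convention of Gelenbe (1993) for saturated neurons. We define the output of the network to be $f(x)=q_1$.

**Theorem** (Gelenbe 1989). *If the solution of 2.2 has $q_i<1$ for all $i$, the stationary probability of the potentials $(k_1,\dots,k_n)$ is $\prod_i(1-q_i)q_i^{k_i}$. In particular, neuron 1 has positive potential with probability $f(x)$.*

**2.1 The Role of the Parameter $R$.** For $R\ge1$ let

$$\mathcal X_R=\{(\Lambda,\lambda):\ \Lambda(i)\ge0,\ \lambda(i)\ge1/R\ \text{ for all } i\}.$$

Every network satisfies 2.1 in a suitable unit of time. The real restriction is therefore on $R$, which compares the internal rates with the weakest external inhibition.

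For $a,a'\ge0$ and $b,b'\ge b_0>0$,

$$|\min(1,a/b)-\min(1,a'/b')|\le\big(|a-a'|+|b-b'|\big)/b_0. \tag{2.3}$$

Hence, for $x\in\mathcal X_R$, the right side of 2.2 contracts the norm $\sum_i[r(i)+\lambda(i)]|q_i|$ by the factor $R/(R+1)$. Thus 2.2 has exactly one solution in $[0,1]^n$.

**2.2 The Examples.** Let $s,u_1,\dots,u_n,v_1,\dots,v_n$ be independent random variables on $[0,1]$, each with density at least a constant $\kappa>0$. For instance, all may be uniform. Their laws are known: the learner can evaluate the density $\nu$ of $s$ and the moments of the others. We call $s$ the *intensity* and $\xi=(u,v)$ the *pattern*. The training input is

$$\Lambda(i)=s(1+u_i),\qquad \lambda(i)=75-25v_i. \tag{2.4}$$

An unknown network, the *teacher*, supplies a bit $b$ with $\operatorname{Prob}[b=1\mid s,\xi]=f(x)$. An example is an independent draw of $(s,\xi,b)$. By Proposition 1 below no neuron saturates at these inputs, so $b$ can be obtained by looking once at neuron 1 in steady state.

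Throughout, implied constants and polynomials depend only on $\kappa$. Time is counted in arithmetic operations, including square roots.

## 3 Learning the Recurrent Random Network from Examples

Let $\pi_i$ be the vector consisting of $r(i)$ and all incoming weights $w^\pm(j,i)$. Primes refer to the learned network, and we put $e_i=\|\pi_i-\pi_i'\|_1$. If both networks are in $\mathcal N_n$, then $e_i\le3$.

**Theorem 1.** *There is an algorithm that, given $\zeta,\delta\in(0,1/2)$, uses $\mathrm{poly}(n/\zeta\delta)$ operations and examples of the form in Section 2.2. For every teacher in $\mathcal N_n$, with probability at least $1-\delta$, it returns a network in $\mathcal N_n$ with the following properties.*

*(a) For all $R\ge1$ simultaneously,*

$$\sup_{x\in\mathcal X_R}|f(x)-f'(x)|\le12\,nR^3\,\zeta^{1/(22R)}. \tag{3.1}$$

*(b) If the teacher has a path of length $\ell$ from $i$ to neuron 1 whose weights $w$ have product $W>0$, then $e_i\le3\zeta e^{10\ell}/W$.*

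*In particular, for fixed $\delta$, uniform error $\varepsilon\in(0,1/2)$ on $\mathcal X_R$ costs $(nR/\varepsilon)^{O(R)}$ examples and operations.*

We first derive the ingredients and then assemble the algorithm.

**3.1 Negative Intensities.** In 2.2 drop the minimum and substitute $s=-t$ and $q=-p$. With $X_i=t(1+u_i)$, this gives

$$[r(i)+\lambda(i)]\,p_i=X_i+\sum_j p_j\,[w^+(j,i)+p_iw^-(j,i)]. \tag{3.2}$$

Both kinds of weights now enter with the same sign.

**Proposition 1.** *For every teacher in $\mathcal N_n$ there are power series $p_i(t,\xi)$, divisible by $t$ and with nonnegative coefficients, such that $p_i(8,2,\dots,2)\le1$. They solve 3.2 for $|t|\le8$ and $\|\xi\|_\infty\le2$. At the input 2.4,*

$$q_i=-p_i(-s,\xi)\le1/8.$$

*Proof.* The series of $1/[r(i)+75-25v_i]$ in $v_i$ has nonnegative coefficients, and its sum at $v_i=2$ is at most $1/25$. Divide 3.2 by $r(i)+\lambda(i)$ and iterate from $p=0$, as is usual for monotone polynomial systems. The iterates are divisible by $t$, and their coefficients are nonnegative and nondecreasing from one iterate to the next. By induction their values at $(8,2,\dots,2)$ are at most $(24+1)/25=1$. They therefore converge absolutely and uniformly on the stated polydisc to a solution with the required coefficients.

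Put $y_i=-p_i(-s,\xi)$. Divisibility by $t$ gives $|y_i|\le1/8$, and 3.2 gives

$$y_i\Big[r(i)+\lambda(i)+\sum_jy_jw^-(j,i)\Big]=\Lambda(i)+\sum_jy_jw^+(j,i).$$

If the smallest $y_i$ were negative, the left side would be at most $49y_i$ and the right side at least $y_i$, which is impossible. So $y\in[0,1/8]^n$ solves 2.2, and $y=q$ by uniqueness. □

From now on $t\in\{1/2,1\}$, and $F_t(\xi)=p_1(t,\xi)$. In multi-index notation,

$$F_t(\xi)=\sum_\alpha c_\alpha\xi^\alpha,\qquad c_\alpha\ge0,\qquad \sum_\alpha c_\alpha2^{|\alpha|}\le1. \tag{3.3}$$

**Proposition 2.** *Let $\psi(\xi)$ be a given function with $E\psi^2\le1$, and let $\beta,\delta'\in(0,1/2)$. An average over $\mathrm{poly}(1/\beta)/\delta'$ examples estimates $E[F_t\psi]$ to within $\beta$, with probability at least $1-\delta'$.*

*Proof.* Let $P_k$ be the Legendre polynomials, and put

$$L(s)=-\sum_{k=0}^{\ell}(2k+1)P_k(2s-1)P_k(-2t-1).$$

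By orthogonality, $\int_0^1L(s)\phi(s)\,ds=-\phi(-t)$ for every polynomial $\phi$ of degree at most $\ell$. We have $|P_k|\le1$ on $[-1,1]$ and $|P_k|\le(3+\sqrt8)^k$ on $[-3,3]$. Thus $|L|\le(\ell+1)^26^\ell$ on $[0,1]$.

Fix $\xi$ and take $\phi(s)=-p_1(-s,\xi)$. Then $\phi(s)=E[b\mid s,\xi]$ on $[0,1]$, and $-\phi(-t)=F_t(\xi)$. By Proposition 1, $\phi$ is within $8^{-\ell}$ of its Taylor polynomial of degree $\ell$ on $[-1,1]$. So the reweighted label $Y=bL(s)/\nu(s)$ satisfies

$$\big|E[Y\mid\xi]-F_t(\xi)\big|\le[1+(\ell+1)^26^\ell]\,8^{-\ell}.$$

This is at most $\beta/2$ for some $\ell=O(\log(1/\beta))$, and then $|Y|\le\mathrm{poly}(1/\beta)$. Apply Chebyshev's inequality to the average of $Y\psi(\xi)$. □

**3.2 Learning a Series with Nonnegative Coefficients.** Accuracy $\tau$ in 3.3 calls for degree about $\log(1/\tau)$, and there are too many monomials of that degree to try them all. Positivity lets us find the relevant ones.

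**Proposition 3.** *Let $\tau,\delta\in(0,1/2)$. With $\mathrm{poly}(n/\tau\delta)$ examples and operations we can find a polynomial $\hat F_t$ such that, with probability at least $1-\delta$, every partial derivative of $F_t-\hat F_t$ of order at most 2 has mean square $O(\tau)$ under the law of $\xi$.*

*Proof.* We omit the subscript $t$. Let $d=\lceil\log_2(1/\tau)\rceil$, and let $F^d$ be the part of $F$ of degree at most $d$. For a set $T$ of coordinates define

$$m(T)=\sum_{|\alpha|\le d,\ T\subseteq\operatorname{supp}\alpha}c_\alpha,\qquad a(T)=E\Big[F\prod_{k\in T}(\xi_k-E\xi_k)\Big].$$

Call $T$ *heavy* if $m(T)\ge\tau^2$. Heavy sets have at most $d$ elements, and their subsets are heavy.

The contribution of $c_\alpha\xi^\alpha$ to $a(T)$ is

$$c_\alpha\prod_{k\in T}\operatorname{Cov}(\xi_k^{\alpha_k},\xi_k)\prod_{k\notin T}E\xi_k^{\alpha_k},$$

which vanishes unless $T\subseteq\operatorname{supp}\alpha$. Let $\tilde\xi_k$ be an independent copy of $\xi_k$. For $j\ge1$,

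$$\operatorname{Cov}(\xi_k^j,\xi_k)=\tfrac12E\big[(\xi_k^j-\tilde\xi_k^j)(\xi_k-\tilde\xi_k)\big]\ge\frac{\kappa^2j}{2(j+1)(j+2)},\qquad E\xi_k^j\ge\frac{\kappa}{j+1}.$$

Both quantities therefore lie between $(\kappa^2/12)^j$ and 1. Since $\operatorname{supp}\alpha$ has at most $2^{|\alpha|}$ subsets, 3.3 yields

$$a(T)\ge(\kappa^2/12)^d\,m(T)\ge0,\qquad \sum_Ta(T)\le1,\qquad \sum_Tm(T)\le1. \tag{3.4}$$

Put $\omega=(\kappa^2/12)^d\tau^2$, so that $1/\omega=\mathrm{poly}(1/\tau)$. Start a list with the empty set. For each listed $T$ with $|T|<d$ and each $k\notin T$, estimate $a(T\cup\{k\})$ to within $\omega/4$ by Proposition 2, using fresh examples. Add $T\cup\{k\}$ to the list if the estimate is at least $3\omega/4$.

Suppose all estimates are accurate. By induction on size, every heavy set is listed. Every nonempty listed set has $a(T)\ge\omega/2$, so by 3.4 the list has at most $1+2/\omega$ members. We stop with failure if it grows longer.

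Let $\varphi_\alpha$ be the products of the orthonormal polynomials of the individual coordinates. Let $\mathcal A$ consist of the $\alpha$ with $|\alpha|\le d$ whose support is listed. Each support contributes at most $2^d$ indices, so $|\mathcal A|=\mathrm{poly}(1/\tau)$. The projection of $F^d$ onto the $\varphi_\alpha$ with support exactly $T$ is

$$\sum_{|\alpha|\le d,\ T\subseteq\operatorname{supp}\alpha}c_\alpha\prod_{k\in T}(\xi_k^{\alpha_k}-E\xi_k^{\alpha_k})\prod_{k\notin T}E\xi_k^{\alpha_k},$$

and its absolute value is at most $m(T)$. These projections are orthogonal. The squared $L^2$ distance from $F^d$ to the span of $\{\varphi_\alpha:\alpha\in\mathcal A\}$ is therefore at most

$$\sum_{T\text{ not heavy}}m(T)^2\le\tau^2.$$

Also $|F-F^d|\le2^{-d}\le\tau$ on the unit cube. Estimate each $E[F\varphi_\alpha]$, $\alpha\in\mathcal A$, to within $\tau/\sqrt{|\mathcal A|}$, and let $\hat F$ have these coefficients. Then $\|F-\hat F\|_2\le3\tau$ and $\|F^d-\hat F\|_2\le4\tau$. There are $\mathrm{poly}(n/\tau)$ estimates in all, and we divide the failure probability $\delta$ among them.

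It remains to differentiate. For a univariate polynomial $\phi$ of degree at most $d$ on $[0,1]$, Markov's polynomial inequality and the Legendre expansion give

$$\|\phi'\|_\infty\le2d^2\|\phi\|_\infty\le2d^2(d+1)\kappa^{-1/2}\big(E\phi(\xi_k)^2\big)^{1/2}.$$

Apply this one coordinate at a time. The derivatives of $F^d-\hat F$ of order at most 2 then have $L^2$ norm $O(d^6\tau)$. Those of $F-F^d$ are bounded by $\max_{j>d}j^22^{-j}=O(d^2\tau)$. Finally, $d^{12}\tau^2=O(\tau)$. □

**3.3 Recovering the Weights.** Fix a pattern $\xi\in[0,1]^{2n}$. For each $t$ we use $X$ and $\lambda$ as variables in place of $u$ and $v$, which changes derivatives by constant factors. Define the diagonal matrix $D$ and the matrices $B$ and $M$ by

$$D_{ii}=r(i)+\lambda(i)-\sum_jp_jw^-(j,i),\qquad B_{ji}=w^+(j,i)+p_iw^-(j,i),\qquad M=D-B. \tag{3.5}$$

By 3.2 and Proposition 1 we have $1/152\le p_i\le1$. Hence $49\le D_{ii}\le76$ and $w(j,i)/152\le B_{ji}\le w(j,i)$. In particular,

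$$G=M^{-1}=\sum_{\ell\ge0}(D^{-1}B)^\ell D^{-1} \tag{3.6}$$

has entries in $[0,1/48]$. Differentiating 3.2 gives $\sum_j dp_j\,M_{ji}=dX_i-p_i\,d\lambda(i)$, so

$$\partial p_i/\partial X_k=G_{ki},\qquad \partial p_i/\partial\lambda(k)=-p_kG_{ki}.$$

Put $h_i^t=\partial F_t/\partial X_i=G_{i1}$ and $g_i^t=-\partial F_t/\partial\lambda(i)$. Then $g_i^t=p_ih_i^t$ identically. Whenever $h_i^t>0$, it follows that

$$p_i=\frac{g_i^t}{h_i^t},\qquad G_{ki}=\frac1{h_i^t}\left[\frac{\partial g_i^t}{\partial X_k}-p_i\frac{\partial h_i^t}{\partial X_k}\right]. \tag{3.7}$$

The right sides involve only derivatives of the output.

We call $h_i=h_i^{1/2}$ the *influence* of neuron $i$. As $t$ increases, $B$ increases and $D$ decreases, so $h_i^1\ge h_i$. Since $76\cdot152<e^{10}$, equation 3.6 gives

$$h_j\ge e^{-10}w(j,i)\,h_i,\qquad 76\,h_i\ge\sum_{\text{paths } i\to1}\ \prod_{\text{edges }(j,k)}e^{-10}w(j,k), \tag{3.8}$$

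where paths may repeat neurons. By the first inequality, a neuron of tiny influence can send only a tiny weight to an influential one. This is why no conditioning assumption is needed.

**Proposition 4.** *Let $n\theta>0$ be smaller than a suitable absolute constant. Suppose that the first and second derivatives of $F_{1/2}$ and $F_1$ at $\xi$ are known to within $\theta^3$. Then $\mathrm{poly}(n/\theta)$ operations suffice to find a network in $\mathcal N_n$ with $h_ie_i=O(n\theta)$ for every $i$.*

*Proof.* Hats denote estimates. Let $V=\{i:\hat h_i\ge2\theta\}$ and let $U$ be its complement. Then $h_i\le3\theta$ on $U$. On $V$, for both values of $t$, we have $h_i^t\ge\theta$, and $\hat h_i^t$ is within a factor 2 of $h_i^t$.

By 3.3, the first and second derivatives of $F_t$ are $O(1)$. Substituting the estimates into 3.7 therefore gives

$$\hat p_i-p_i=O(\theta^2),\qquad \hat G_{ki}-G_{ki}=O(\theta)\qquad(i,k\in V).$$

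Use the matrix norm given by the largest absolute column sum. We have $\|B\|\le1$, $\|M\|\le77$, and $\|(M_{UU})^{-1}\|\le1/48$. The Schur complement formula

$$(G_{VV})^{-1}=M_{VV}-M_{VU}(M_{UU})^{-1}M_{UV}$$

shows that $\|(G_{VV})^{-1}\|\le78$. Since $\|\hat G_{VV}-G_{VV}\|=O(n\theta)$, the matrix $\hat M=(\hat G_{VV})^{-1}$ exists and is within $O(n\theta)$ of $(G_{VV})^{-1}$.

For $i\in V$, column $i$ of $M_{UV}$ has norm at most

$$\sum_{j\in U}w(j,i)\le3e^{10}n\theta/h_i,$$

by 3.8. Extend the columns of $\hat M$ by zeros on $U$. For both values of $t$, column $i$ of $\hat M$ is then within $O(n\theta/h_i)$ of column $i$ of $M$ in the $\ell^1$ norm.

We now separate excitation from inhibition. Superscripts again indicate $t$. The series $p_i$ has nonnegative coefficients and is divisible by $t$, so $p_i^1-p_i^{1/2}\ge p_i^{1/2}\ge1/152$. By 3.5, for $j\ne i$,

$$w^-(j,i)=\frac{M_{ji}^{1/2}-M_{ji}^1}{p_i^1-p_i^{1/2}},\qquad w^+(j,i)=-M_{ji}^1-p_i^1w^-(j,i),$$

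$$r(i)=M_{ii}^1-\lambda(i)+\sum_{j\ne i}p_j^1w^-(j,i). \tag{3.9}$$

Substitute the estimates for $i\in V$, omitting the terms $j\in U$ from the last sum. The preceding bounds show that the resulting vectors satisfy $\|\hat\pi_i-\pi_i\|_1=O(n\theta/h_i)$.

Finally, solve the linear program

$$\text{minimize}\quad\max_{i\in V}\ \hat h_i\,\|\pi_i'-\hat\pi_i\|_1\quad\text{over }\mathcal N_n. \tag{3.10}$$

Its data may first be rounded to $O(\log(n/\theta))$ bits without affecting these bounds, so it takes polynomial time. The teacher is feasible with value $O(n\theta)$. The triangle inequality gives $h_ie_i=O(n\theta)$ on $V$, while $h_ie_i\le9\theta$ on $U$. □

**3.4 From the Weights to All Inputs.** The influences were measured at a single fictitious input. We show that they control the importance of each neuron throughout $\mathcal X_R$.

**Proposition 5.** *If both networks are in $\mathcal N_n$ and $76h_ie_i\le3\zeta$ for all $i$, then 3.1 holds for every $R\ge1$.*

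*Proof.* Put $\rho_j=r(j)+1/R\le2$ and $A_{jk}=w(j,k)/\rho_j$. The row sums of $A$ are at most $R/(R+1)$, so

$$H_i=\sum_{\ell\ge0}(A^\ell)_{i1}\le R+1.$$

Fix $x\in\mathcal X_R$ and let $z_i=\rho_i|q_i-q_i'|$. Apply 2.3 first to the change of state and then to the change of parameters. This gives $z_i\le\sum_jz_jA_{ji}+2Re_i$. Iterating,

$$|f(x)-f'(x)|\le Rz_1\le2R^2\sum_ie_iH_i. \tag{3.11}$$

Consider a Markov chain started at $i$. It moves from $j$ to $k$ with probability $w(j,k)/r(j)$, taken as zero if $r(j)=0$, and otherwise stops. If it reaches neuron 1, let $Z$ be the product of $r(j)/\rho_j$ over its visits before the first arrival there. If it does not, let $Z=0$. Decomposing paths at that first arrival gives

$$H_i=H_1\,EZ\le(R+1)\,EZ.$$

Since $\rho_j\le2$ and $\ln(1/\rho_j)\le1/\rho_j$,

$$e^{-10}\rho_j\ge e^{-21/\rho_j}\ge\Big(1-\frac1{R\rho_j}\Big)^{21R}=\big[r(j)/\rho_j\big]^{21R}.$$

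Thus $e^{-10}w(j,k)$ is at least the transition probability multiplied by $[r(j)/\rho_j]^{22R}$. By 3.8 and Jensen's inequality,

$$76h_i\ge E\big[Z^{22R}\big]\ge(EZ)^{22R}.$$

As $e_i/3\le1$, we obtain

$$e_iH_i\le3(R+1)\,(76h_ie_i/3)^{1/(22R)}\le6R\,\zeta^{1/(22R)}.$$

Substitution in 3.11 completes the proof. □

**3.5 The Algorithm.** Put $\theta=c\zeta/n$ and $\tau=c\delta\theta^6/n^2$, where $c>0$ is a sufficiently small constant.

1. For $t=1/2$ and $t=1$, reweight the labels as in Proposition 2 and construct $\hat F_t$ as in Proposition 3, each with failure probability $\delta/4$.
2. Take a fresh random pattern $\xi$, and evaluate the first and second derivatives of both polynomials there.
3. Determine $V$, apply 3.7, invert the two matrices $\hat G_{VV}$, and apply 3.9.
4. Return a solution of the linear program 3.10.

The algorithm stops with failure if a division is undefined or if it exceeds its polynomial time bound.

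*Proof of Theorem 1.* Suppose Step 1 succeeds. Each of the $O(n^2)$ derivatives in Step 2 has mean square error $O(\tau)$. All are therefore accurate to $\theta^3$, except with probability $O(n^2\tau/\theta^6)\le\delta/2$. Proposition 4 then gives $76h_ie_i\le3\zeta$ for all $i$. Part (a) follows from Proposition 5, and part (b) from 3.8. For the last assertion, take $\zeta=(\varepsilon/12nR^3)^{22R}$. □

**Remark.** If two teachers have the same output on the inputs 2.4, they have the same $F_t$. Letting $\theta\to0$ in Proposition 4 shows that they have the same $\pi_i$ for every neuron with a path to the output. The output of one neuron thus determines all these parameters, with no exceptional set of weights. Albertini and Sontag (1993) obtained a related conclusion for generic connectionist networks.

**3.6 Complexity.** Our training inputs are strongly inhibited, and one might expect a better choice to remove $R$ from the exponent. It cannot, even with unlimited computation. Say that a learner *achieves accuracy $\varepsilon$ on $\mathcal X_R$* if, for every teacher in $\mathcal N_n$, it returns with probability at least $2/3$ a function within $\varepsilon$ of $f$ throughout $\mathcal X_R$.

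**Theorem 2.** *Let $R\ge2$ and $k\ge1$ be integers, let $\varepsilon=600^{-k}$, and let $n>(2Rk8^R)^2$. Suppose that $K$ inputs are drawn in advance from any joint distribution that does not depend on the teacher. Each input $x$ is labeled by an independent bit of mean $f(x)$. Any learner achieving accuracy $\varepsilon$ on $\mathcal X_R$ needs*

$$K\ge\tfrac16\,\varepsilon^{-R/160}.$$

Take $k=\lfloor\log_{600}n\rfloor$ with $n$ large. For every integer $R$ with $2\le R\le(\log_2n)/7$, the two theorems show that accuracy $1/n$ on $\mathcal X_R$ costs $n^{\Theta(R)}$, both in nonadaptive one-bit examples and in operations.

The next two results concern the training distribution. The first shows that the single random number $s$ cannot be dropped from 2.4.

**Proposition 6.** *If $\xi$ is uniform and $s$ is fixed at 1, then accuracy $n^{-7}$ on $\mathcal X_1$ requires $n^{\Omega(\log n)}$ one-bit examples.*

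**Proposition 7.** *Suppose that, for every distribution on $\mathcal X_{32}$, one algorithm learns $\mathcal N_n$ to mean absolute error $\varepsilon$ from one-bit examples drawn from that distribution. Suppose also that its running time, and the time to evaluate its hypothesis, are polynomial in $n/\varepsilon$. Then Blum integers can be factored in randomized polynomial time.*

The proofs are in the Appendix. We have not optimized the constants in Theorem 1, and the exponent is large. The theorem requires data generated by a network of the model, with recorded inputs to all neurons. It says nothing about the convergence of gradient descent.

## Appendix: Lower Bounds on Learning

The first two proofs use a standard comparison. Choose a pair of teachers, possibly at random but independently of the training inputs. Suppose that their outputs always differ by more than $2\varepsilon$ somewhere in $\mathcal X_R$, and that their expected absolute difference at each training input is at most $\Delta$.

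Run the learner on both with the same inputs and internal randomness. The labels can be coupled so that they differ somewhere with probability at most $K\Delta$. Both runs succeed with probability at least $1/3$, and in that case the labels must have differed. Hence

$$K\ge1/(3\Delta). \tag{A.1}$$

*Proof of Theorem 2.* Let $m=Rk$. Form a chain

$$z_0\to z_1\to\cdots\to z_{k+m}\to\text{neuron }1,$$

with all firing rates and weights equal to $1/2$. The edges into $z_1,\dots,z_k$ are inhibitory, and the others are excitatory.

To each of $z_{k+1},\dots,z_{k+m}$ attach its own complete 8-ary tree of depth $R$. In the trees all firing rates and weights are $1/8$. Children excite their parent, and the root inhibits its chain neuron.

The second teacher is the same, except that the edge $z_0\to z_1$ is absent. Both satisfy 2.1. Apart from neuron 1, they use $N\le2Rk8^R$ positions. Assign these to distinct neurons of $\{2,\dots,n\}$ uniformly at random, and leave the other neurons isolated.

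We first exhibit an input that separates the teachers. Take $\lambda=1/R$ everywhere, $\Lambda=1/2$ at $z_0,\dots,z_k$, and $\Lambda=0$ elsewhere. The trees are silent, and $z_0$ has activity at least $1/2$. Each inhibitory step acts as $y\mapsto1/(1+2/R+y)$, with slope at least $1/9$ in absolute value. Each of the $m+1$ excitatory steps multiplies by $1/(1+2/R)$. The outputs thus differ by at least

$$\tfrac14(9e^2)^{-k}>2\varepsilon.$$

Now fix any input. For a neuron with rates $(\Lambda,\lambda)$, put $\sigma=\min\{1,\Lambda/(1/8+\lambda)\}$. This is the activity it would have as a leaf. An inhibitory step into $z_j$ has Lipschitz constant at most $\sigma(z_j)$. An excitatory step into $z_j$ has Lipschitz constant at most $1/[1+2\lambda(z_j)+y_j/4]$, where $y_j$ is the activity of the attached root. The last step has constant at most 1. The outputs therefore differ by at most

$$Q=\prod_{j=1}^k\sigma(z_j)\prod_{j=k+1}^{k+m}\frac1{1+2\lambda(z_j)+y_j/4}.$$

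Suppose for the moment that the positions take their rates from neurons sampled independently, with replacement. Then $EQ=(E\sigma)^k\gamma^m$, where $\gamma$ is the mean of one factor in the second product. There are three cases.

1. If $E\sigma\le2^{-R}$, then $EQ\le2^{-Rk}$.

2. If $\operatorname{Prob}[\lambda>1/8]\ge1/2$, then $\gamma\le9/10$.

3. Otherwise, let $\mu_j$ be the mean activity at height $j$ of a tree, so that $\mu_0>2^{-R}$. A node with $\lambda\le1/8$, whose children have activities $q_c$, has activity at least $\min(1,\sum_cq_c/2)\ge1-\prod_c(1-q_c/2)$. By independence,
$$\mu_{j+1}\ge\tfrac12\big[1-(1-\mu_j/2)^8\big]\ge\frac{2\mu_j}{1+4\mu_j}.$$
Thus $1/\mu_{j+1}\le2+1/(2\mu_j)$, and $\mu_R\ge1/5$. Since $1/(1+y/4)\le1-y/5$ on $[0,1]$, we get $\gamma\le24/25$.

In every case $EQ\le e^{-Rk/25}$. Since $n-1\ge N^2$, the sampled neurons are distinct with probability at least $1/2$. Conditioning on this event gives the actual assignment and at most doubles $EQ$. By A.1,

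$$K\ge e^{Rk/25}/6\ge\varepsilon^{-R/160}/6.\qquad\square$$

*Proof of Proposition 6.* Let $n$ be large, and put $k=\lfloor\ln n\rfloor$, $m=\lfloor(n-1)/(k+1)\rfloor$, and $\eta=m^{-1/4}$. Form layers $0,\dots,k$ of $m$ neurons each. Every neuron of layer $j-1$ sends weights $w^+=a_j/m$ and $w^-=1/(2m)$ to every neuron of layer $j$. Every neuron of layer $k$ excites neuron 1 with weight $1/m$. All firing rates are 1, except that the second teacher has rates $1-\eta$ in layer 0.

At the training inputs, the mean activities of the layers satisfy $y_j=\Phi_j(y_{j-1})$, where

$$\Phi_j(y)=\frac1m\sum_{i\in\text{layer }j}\frac{\Lambda(i)+a_jy}{1+\lambda(i)+y/2}.$$

Let $\bar y_0=E[\Lambda/(1+\lambda)]$. Successively choose $a_j$ so that $E\Phi_j'(\bar y_{j-1})=0$, and put $\bar y_j=E\Phi_j(\bar y_{j-1})$. The derivative of a summand has numerator $a_j(1+\lambda)-\Lambda/2$. Hence $a_j\in[1/152,1/51]$, and both teachers are in $\mathcal N_n$.

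The summands and their first two derivatives are bounded by 1 on $[0,1]$. By Hoeffding's inequality, except with probability $O(ke^{-\sqrt m/2})$, all the quantities

$$|y_0-\bar y_0|,\qquad|\Phi_j(\bar y_{j-1})-\bar y_j|,\qquad|\Phi_j'(\bar y_{j-1})|$$

are at most $\eta$ for the first teacher. The two values of $y_0$ differ by at most $\eta$. On this event $|\Phi_j'|\le3\eta$ within $2\eta$ of $\bar y_{j-1}$. By induction, both teachers have $|y_j-\bar y_j|\le\eta+6\eta^2\le2\eta$ for $j\ge1$, and their outputs differ by at most $(3\eta)^k$. So we may take $\Delta=n^{-\Omega(\log n)}$.

Now take $\lambda=1$ everywhere, $\Lambda=1$ in layer 0, and $\Lambda=0$ elsewhere. The two values of $y_0$ differ by at least $\eta/4$. Each layer acts as $y\mapsto a_jy/(2+y/2)$, with slope at least $1/475$, and the output is $y_k/2$. The outputs differ by at least $\eta\,475^{-k}/8>2n^{-7}$. Apply A.1. □

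*Proof of Proposition 7.* Kearns and Valiant (1994) proved that a polynomial-time, distribution-free learner of boolean formulas, with any efficiently evaluable hypothesis, yields a randomized polynomial-time algorithm for factoring Blum integers. Every formula of size $S$ has an equivalent formula of binary NOR gates of depth $d=O(\log S)$ (Spira 1971). By adding a double negation, we may assume that its top gate is $\mathrm{NOR}(A,A)$.

Measure rates in units of $1/32$, and give every neuron $r=\lambda=1$. For each subformula we build a tree network whose root has activity 1 if the subformula is true, and at most $1/12$ if it is false. A variable with value $a\in\{0,1\}$ is a single neuron with $\Lambda=2a$.

For $\mathrm{NOR}(A,B)$, take a root with $\Lambda=0$ and eight auxiliary neurons with $\Lambda=2$, each exciting the root. Each of these nine neurons is inhibited by 12 private copies of the network for $A$ and 12 of the network for $B$. All edges have weight 1, so every total incoming weight is at most 32 units. With $I=12(q_A+q_B)$, the activity of the root is

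$$\min\{1,\ 16/(2+I)^2\}.$$

If $A$ and $B$ are both false, then $I\le2$ and this equals 1. Otherwise $I\ge12$, and it is at most $16/196<1/12$. At the top gate it is exactly 1 or $4/169$, according to the value of the formula.

The construction uses at most $225^d$ neurons. Reserve that many neurons for each variable and for each of the two other roles, and leave unused neurons isolated. The map from truth assignments into $\mathcal X_{32}$ then does not depend on the formula, and the network has polynomial size. Its examples can be simulated exactly from examples of the formula. Thresholding at $1/2$ turns a hypothesis of mean absolute error $\varepsilon$ into a classifier of error at most $3\varepsilon$. Thus the supposed algorithm would learn boolean formulas. □
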